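# A short proof of the $O(n\log n)$ bound for maximum $st$-flow in a directed planar graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Borradaile and Klein that a maximum $st$-flow in a simple directed planar graph with nonnegative real capacities can be found deterministically in $O(n\log n)$ time, with unit-cost arithmetic. The algorithm is theirs, with ties broken by a symbolic perturbation. We show that no dart is pivoted into the dual tree twice by comparing two pivots inside a single face of a dual subgraph. The proof uses no covering space and no genericity assumption.

## 1 Introduction

The *maximum $st$-flow problem* asks how much of a commodity can be shipped from a source $s$ to a sink $t$ when each arc of a network can carry only a limited amount. The *minimum $st$-cut problem* asks for the cheapest set of arcs whose removal leaves no route from $s$ to $t$. Precise definitions appear in Section 3.3. For planar networks, Borradaile and Klein [1] proved the following.

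**Theorem 1.1.** *Let $G$ be a directed planar graph with $n$ vertices, nonnegative real capacities, and distinct vertices $s$ and $t$. A maximum $st$-flow and a minimum $st$-cut can be found deterministically in $O(n\log n)$ time.*

Throughout, $G$ is simple: it has no loops or parallel arcs, though it may have oppositely directed arcs. (Loops can be discarded and parallel arcs merged in linear time.) The number $m$ of arcs is therefore at most $6n$. Adding, subtracting or comparing two numbers takes unit time.

The algorithm behind Theorem 1.1 repeatedly exchanges an edge between a spanning tree of $G$ and a spanning tree of its dual. Each exchange, or *pivot*, is easy to carry out in $O(\log n)$ amortized time. The difficulty is to show that there are only $O(n)$ pivots, and our contribution is a simpler proof of this. We take as given only elementary facts about plane graphs, linear-time planar embedding, Dijkstra's algorithm, and dynamic trees.

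## 2 History of the problem and its analysis

When $s$ and $t$ share a face, a maximum flow can be found by always augmenting along the uppermost path, as Ford and Fulkerson [7] observed. Itai and Shiloach [12] implemented this method in $O(n\log n)$ time, and Hassin [9] showed that one shortest-path computation in the dual yields the flow. For undirected planar graphs with arbitrary terminals, near-linear algorithms were given by Reif [16] for the cut and by Hassin and Johnson [10] for the flow. Weihe [18] gave an $O(n\log n)$ algorithm for directed planar graphs, but it relies on a preprocessing step for which no algorithm that fast was then known.

Borradaile and Klein [1] generalized the uppermost-path method. Their algorithm starts from a circulation of Khuller, Naor, and Klein [13] and always augments along the leftmost residual path. They bound the number of pivots by $3m$ using their Unusability Theorem. Its proof is a long case analysis of how certain cycles, called obstructions, arise and persist.

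Erickson [4, 5] found the simplest previous analysis known to us. He recasts the algorithm as a parametric shortest-path computation in the dual and lifts the tree paths to the universal cover of an annulus. The lifts are shortest paths from a sequence of sources on the boundary of the cover. A noncrossing argument among these paths then shows that each dart enters the tree at most once. This analysis assumes that shortest paths are unique, which can be enforced by random perturbation or by the deterministic scheme of Erickson, Fox, and Lkhamsuren [6]. Eisenstat and Klein [3] handle ties with a pivoting rule instead.

### 2.1 Toward a shorter proof

A pivot replaces an old tree path by a new one with the same ends. Our observation is that the region between these two paths, on the side of the sink, is already a disk in the given drawing and has no terminal in its interior. If the same dart entered twice, one of the two new paths would cut a piece off the disk of the other. Flow conservation on that piece gives an immediate contradiction.

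This replaces the construction of the cover, the lifting of shortest paths, and the noncrossing argument by the splitting of one face. Parametric shortest paths are not needed either. Distances are used once, to initialize the flow.

The other ingredients are borrowed. The algorithm is that of [1]. The statement that each dart enters at most once, the counting argument of Lemma 5.1, and the use of a single dynamic tree come from Erickson [4]. Giving each vertex an infinitesimal supply is the classical perturbation behind Cunningham's strongly feasible trees [2], and it corresponds to the face-counting term in the scheme of [6].

The closest argument we know of is in Klein's recent analysis [14] of a multiple-source shortest-path algorithm. It also compares a tree path with a path suffix enclosed by a fundamental cycle. That analysis proceeds by an invariant on "defunct" arcs and does not treat flows.

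## 3 Preliminaries

### 3.1 Graphs

We regard each arc as an edge with two *darts*, $d$ and $\mathrm{rev}(d)$, one for each direction. The dart that agrees with the arc has the arc's capacity, and the other has capacity zero. We write $c(d)$ for the capacity of $d$.

Walks are sequences of darts, and a *path* repeats no vertex. We write $P[u,v]$ for a subpath, $P\circ Q$ for concatenation, and $\mathrm{rev}(P)$ for reversal. For a vertex set $X$, the *cut* $\delta(X)$ is the set of darts with tail in $X$ and head outside $X$.

If $h$ is a function on darts and $W$ is a walk or a set of darts, $h(W)$ is the sum of $h$ over $W$. We call $h$ *antisymmetric* if $h(\mathrm{rev}(d))=-h(d)$ for all $d$.

### 3.2 Planar graphs

Let $G$ be connected and drawn on the sphere. An embedding can be found in linear time [11]. The dual $G^*$ is drawn on the same sphere, so that each of its faces contains exactly one vertex of $G$.

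We identify each dart $d$ of $G$ with the dual dart that crosses it from the face $\mathrm{left}(d)$ to the face $\mathrm{right}(d)$. Thus the head of $d$ in $G$ lies to the left of the dual dart. We use three standard facts; see, for example, [15] for background.

**Fact 3.1 (Complementary trees).** *A set of edges is a spanning tree of $G^*$ if and only if the remaining edges form a spanning tree of $G$.*

**Fact 3.2 (Fundamental cycles).** *Let $T$ and $S$ be complementary spanning trees of $G$ and $G^*$. Let $d$ be a dart of an edge of $T$, and let $X$ be the vertex set of the component of $T-d$ containing the tail of $d$. Then $\delta(X)$ is the simple dual cycle formed by $d$ and the path in $S$ from $\mathrm{right}(d)$ to $\mathrm{left}(d)$. The vertices of $X$ lie to the right of this cycle, and the other vertices of $G$ lie to its left.*

Each face of a connected plane graph has a closed *boundary walk*, which we orient to keep the face on its left. The angles between consecutive darts of this walk are the *corners* of the face. No edge of the graph lies strictly inside a corner.

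**Fact 3.3 (Faces).**

(a) *Let a face have boundary walk $W_1\circ W_2$. Draw a new path $R$ through the face, from the corner where $W_1$ starts to the corner where it ends. This splits the face into two faces, with boundary walks $W_1\circ\mathrm{rev}(R)$ and $R\circ W_2$.*

(b) *Let a face of a connected subgraph of $G^*$ have boundary walk $W$, and let $Y$ be the set of vertices of $G$ in that face. Then $Y\ne\emptyset$, and $h(W)=-h(\delta(Y))$ for every antisymmetric $h$.*

Part (b) holds because the face is a union of faces of $G^*$, and $W$ consists of the darts entering $Y$ together with pairs of opposite darts that cancel.

### 3.3 Flows and their perturbation

An *$st$-flow* is an antisymmetric real function $f$ with $f(\delta(\{x\}))=0$ for every vertex $x\neq s,t$. Its *value* is $f(\delta(\{s\}))$. The *residual capacity* of a dart $d$ is $c(d)-f(d)$. The flow is *feasible* if no residual capacity is negative, and it *saturates* $d$ if $f(d)=c(d)$. To *push* $\Delta$ along a path is to add $\Delta$ to $f$ on its darts and subtract $\Delta$ on their reverses.

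An *$st$-cut* is a cut $\delta(X)$ with $s\in X$ and $t\notin X$, and its capacity is $c(\delta(X))$. The value of any $st$-flow $f$ equals $f(\delta(X))$. Hence if a feasible flow saturates every dart of an $st$-cut, the flow is maximum and the cut is minimum.

To break ties, we compute with numbers $\alpha+\beta\varepsilon$, where $\alpha$ is real, $\beta$ is an integer, and $\varepsilon$ is a positive infinitesimal. These are pairs $(\alpha,\beta)$, added componentwise and compared lexicographically. We call $\alpha$ the *real part*. Capacities remain real.

An *$\varepsilon$-flow* is an antisymmetric function $f$, with values of this form, such that $f(\delta(\{x\}))=\varepsilon$ for every $x\ne s,t$. Feasibility and saturation are defined as before. Summing over vertices gives

$$f(\delta(Y))=|Y|\,\varepsilon\qquad\text{whenever } s,t\notin Y. \tag{1}$$

The real part of a feasible $\varepsilon$-flow $f$ is a feasible $st$-flow, and it saturates every dart that $f$ saturates.

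## 4 The max-flow algorithm

We first delete all arcs of capacity zero, and then the set $D$ of vertices that cannot reach $t$. No arc of positive capacity leaves $D$. So if $s\in D$, the zero flow and the cut $\delta(D)$ are optimal. Otherwise, a maximum flow and a minimum cut $\delta(X)$ of the remaining graph give the same flow and the cut $\delta(X\cup D)$ in the input graph.

From now on, then, every arc has positive capacity and every vertex can reach $t$. In particular, $G$ is connected. Fix a face $o$ incident to $t$. The algorithm maintains the following.

**Invariant 4.1.** *The function $f$ is a feasible $\varepsilon$-flow. The set $S$ is a spanning tree of $G^*$ directed away from $o$, and $f$ saturates all its darts. The edges not in $S$ form a spanning tree $T$ of $G$.*

We write $S[v]$ for the path in $S$ from $o$ to $v$. For $v\neq o$, the last dart of $S[v]$ is the *parent dart* of $v$.

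### 4.1 Initialize

The first procedure is the construction of [9, 13], applied to an $\varepsilon$-flow.

> **Initialize**
>
> - Choose a spanning tree of arcs directed toward $t$. Let $f_0$ send $\varepsilon$ from each vertex other than $s$ and $t$ to $t$ along this tree.
> - Give each dual dart $d$ the length $c(d)-f_0(d)$. Compute a shortest-path tree $S$ from $o$, with distances $\phi$.
> - Set $f(d)=f_0(d)+\phi(\mathrm{right}(d))-\phi(\mathrm{left}(d))$ for every dart $d$.
> - Let $T$ consist of the edges not in $S$.

*Proof that Initialize establishes the invariant.* Arcs have positive capacity, so $f_0$ is feasible and all lengths are nonnegative. The darts leaving a vertex of $G$ form a closed dual walk, along which the $\phi$-terms cancel. Hence $f$ is an $\varepsilon$-flow. Distances satisfy
$$\phi(\mathrm{right}(d))\le\phi(\mathrm{left}(d))+c(d)-f_0(d),$$
with equality for $d\in S$. This says that $f$ is feasible and saturates $S$. Finally, $T$ is a spanning tree by Fact 3.1. □

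The flow $f_0$ is obtained from subtree sizes in linear time. With Dijkstra's algorithm, the whole procedure takes $O(n\log n)$ time.

### 4.2 Augment

> **Augment**
>
> Repeat:
>
> 1. Let $P$ be the $s$-to-$t$ path in $T$, and let $d$ be a dart of $P$ of least residual capacity $\Delta$. Push $\Delta$ along $P$.
> 2. Let $v=\mathrm{right}(d)$. If $v$ lies on $S[\mathrm{left}(d)]$, return the real part of $f$.
> 3. *(Pivot.)* Let $e$ be the parent dart of $v$. Replace $e$ by $d$ in $S$, and replace the edge of $d$ by the edge of $e$ in $T$.

In Step 3 we say that $d$ *enters* $S$.

*Proof that Augment maintains the invariant.* Step 1 leaves $f$ a feasible $\varepsilon$-flow, saturates $d$, and changes the flow on no edge of $S$. If Step 3 is reached, then $v\ne o$ and $\mathrm{left}(d)$ is not a descendant of $v$. Making $d$ the parent dart of $v$ therefore yields another spanning tree of saturated darts directed away from $o$. Its complement is a spanning tree by Fact 3.1. □

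In each iteration, let $Z$ be the dual cycle that Fact 3.2 associates with $d$. Since $d$ lies on the $s$-to-$t$ path in $T$,

$$Z\text{ is an }st\text{-cut, with } s \text{ on its right and } t \text{ on its left.} \tag{2}$$

**Lemma 4.2.** *If Augment stops, it returns a maximum $st$-flow, and the last cycle $Z$ is a minimum $st$-cut.*

*Proof.* In the last iteration, $v$ lies on $S[\mathrm{left}(d)]$. So $Z$ consists of $d$ and a directed path of $S$, and all these darts are saturated. The lemma follows from (2). □

The number of iterations is bounded by the next theorem, which we prove in Section 5.

**Theorem 4.3 (Single-Entry Theorem).** *During Augment, each dart enters $S$ at most once.*

### 4.3 Implementation

We store $S$ as a table of parent darts, and we store the flow on its edges explicitly. We store $T$ in the dynamic trees of Sleator and Tarjan [17], in the version with a number for each of the two darts of an edge (see, for example, [8]). This structure maintains a forest on $n$ vertices and performs each of the following operations in $O(\log n)$ amortized time:

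- insert an edge, or delete an edge and report its numbers;
- test whether two vertices are connected;
- find a dart with the smallest number on the path from one vertex to another;
- subtract $\Delta$ from the numbers of the darts of such a path, and add $\Delta$ to those of their reverses.

It only adds, subtracts and compares the numbers, which for us are residual capacities.

Steps 1 and 3 each take a constant number of these operations. In Step 2, we stop if $v=o$. Otherwise let $e$ be the parent dart of $v$. The vertex $v$ is absent from $S[\mathrm{left}(d)]$ exactly when the edge of $e$ lies on the path in $S$ between $v$ and $\mathrm{left}(d)$. By Fact 3.2, this holds exactly when that edge joins the two components of $T-d$. So one deletion and one connectivity test decide Step 2.

*Proof of Theorem 1.1.* By Theorem 4.3, Augment stops after at most $2m+1=O(n)$ iterations, each taking $O(\log n)$ amortized time. Initializing, building $T$, and reading off the flow and the cut take $O(n\log n)$ time. The output is optimal by Lemma 4.2. □

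## 5 Single-Entry Theorem

Consider a pivot in which $d$ enters $S$, and let $v=\mathrm{right}(d)$. With $S$ as it stands just before the pivot, define the *old path* and the *new path* of the pivot by
$$M=S[v],\qquad N=S[\mathrm{left}(d)]\circ d .$$
Both are dual paths from $o$ to $v$, and both are saturated by the current $\varepsilon$-flow. They coincide up to some vertex $a\neq v$ and do not meet again until $v$. Hence
$$Z=N[a,v]\circ\mathrm{rev}(M[a,v]).$$

The proof has two parts. First we show that different pivots have different new paths (Lemma 5.1). Then we show that one new path cannot merge into another from the left (Lemma 5.2). If a dart entered twice, the two new paths would have to merge, and one of them would do so from the left.

**Lemma 5.1.** *Different pivots have different new paths.*

*Proof.* Fix an $s$-to-$t$ path in $G$, and let $w$ be the $st$-flow that sends one unit along it. In every pivot, (2) gives $w(N)-w(M)=w(Z)=1$. The pivot replaces the prefix $M$ by $N$ in the tree paths of $v$ and its descendants, and it changes no other tree path. So $w(S[u])$ never decreases for any dual vertex $u$, and it increases whenever $u$ receives a new parent dart. Since a pivot makes its new path the tree path of $v$, no path can be the new path twice. □

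**Lemma 5.2 (Merging Lemma).** *Let $N$ and $N'$ be the new paths of two pivots, in either order of time. Suppose both end at $v$, and $N'[y,v]=N[y,v]$ for an internal vertex $y$ of $N$. Then $N'$ does not arrive at $y$ from strictly to the left of $N$.*

*Proof.* Assume that it does. Let $f$ and $f'$ be the $\varepsilon$-flows at the two pivots, and let $M$ be the old path that goes with $N$.

*The face $F$.* Since $o$ is incident to $t$, we can draw a segment $\tau$ from $t$ to $o$ that meets $G^*$ only at $o$. The plane graph $K=\tau\cup N\cup M$ consists of the cycle $Z$ and the path $\tau\circ N[o,a]$, which meets $Z$ only at $a$. This path starts at $t$, so by (2) it lies to the left of $Z$. The face $F$ of $K$ to the left of $Z$ therefore has the boundary walk
$$\tau\circ N\circ\mathrm{rev}(M)\circ\mathrm{rev}(\tau).$$
By (2), $s$ is not in $F$. See Figure 1.

```
              M                            M      z
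     .-----------------.           .--------------+-----.
    /                   \         /               |######\
   t        __R__        v       t              R |#######v
    \      |#####|      /         \               |######/
     '-----+-----+-----'           '--------------+-----'
       N   z     y                         N      y

             (a)                           (b)
```

*Figure 1: The face $F$, drawn as a disk. The initial segment $\tau\circ N[o,a]$ appears on both the upper and the lower side. The path $R$ cuts off the shaded face, which contains neither terminal.*

*Splitting $F$.* The angle to the left of $N$ at $y$ is a corner of $F$, so the dart by which $N'$ arrives at $y$ lies in $F$. Let $z$ be the last vertex of $N'$ before $y$ that belongs to $K$. It exists because $N'$ starts at $o$. Then $R=N'[z,y]$ runs through $F$ from one corner to another. Since $N'$ repeats no vertex, $z$ is not on $N[y,v]$.

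By Fact 3.3(a), $R$ splits $F$ into two faces, one of which does not have $\tau$ on its boundary. Call its boundary walk $W$. There are two possibilities, according to the corner at which $R$ starts.

- (a) The corner is on the $N$-part of the boundary of $F$. Then $W=N[z,y]\circ\mathrm{rev}(R)$. Put $B=N[z,v]$.
- (b) The corner is on the $\mathrm{rev}(M)$-part. Then $W=R\circ N[y,v]\circ\mathrm{rev}(M[z,v])$. Put $B=M[z,v]$.

Put $A=N'[z,v]=R\circ N[y,v]$. For every antisymmetric $h$, the difference $h(A)-h(B)$ equals $-h(W)$ in case (a) and $h(W)$ in case (b).

*Conservation.* The face bounded by $W$ is also a face of the connected subgraph $N\cup M\cup R$ of $G^*$, and it contains neither $s$ nor $t$. Let $Y$ be the set of vertices of $G$ in it. By Fact 3.3(b) and (1), $Y\neq\emptyset$ and $f(W)=f'(W)=-|Y|\varepsilon$.

Both $\varepsilon$-flows are feasible, $f$ saturates $B$, and $f'$ saturates $A$. Therefore
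$$c(A)-c(B)\ \ge\ f(A)-f(B)\ =\ \pm|Y|\varepsilon\ =\ f'(A)-f'(B)\ \ge\ c(A)-c(B).$$
So the real number $c(A)-c(B)$ is a nonzero multiple of $\varepsilon$, a contradiction. □

*Proof of Theorem 4.3.* Suppose $d$ enters $S$ in two pivots, with new paths $N$ and $N'$. Both paths start at $o$ and end with $d$, and they are different by Lemma 5.1. Their longest common suffix therefore starts at a vertex $y$ that is internal to both. The paths arrive at $y$ by different edges and leave by a common third edge.

Turn counterclockwise around $y$, starting from the outgoing edge. If the incoming edge of $N'$ comes before that of $N$, then $N'$ arrives from strictly to the left of $N$. Otherwise $N$ arrives from strictly to the left of $N'$. Either case contradicts Lemma 5.2. □

## 6 Closing Remarks

On real parts, the algorithm analyzed here is the leftmost-path algorithm of [1], with $o$ as the infinite face. The real part of the initial $\varepsilon$-flow is the circulation of [13]. An iteration in which $\Delta$ has real part zero leaves the real part of $f$ unchanged.

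In any other iteration, the path $P$ is residual for the real part of $f$, and the push saturates it. Let $P'$ be any residual $s$-to-$t$ path. The unit flow on $P$ minus the unit flow on $P'$ is a circulation, so it has the form $\psi(\mathrm{right}(d))-\psi(\mathrm{left}(d))$ with $\psi(o)=0$. The path $P$ uses no edge of $S$, and $P'$ uses no dart of $S$. Hence $\psi$ never decreases along $S$, and so $\psi\ge0$. The circulation is thus a nonnegative combination of clockwise boundaries of finite faces, which is what it means for $P$ to be left of $P'$.

The proof bypasses the Unusability Theorem of [1] and does not reprove it. It also depends on the fact that a path across the disk $F$ separates it, so it gives no bound on other surfaces. On the torus, Erickson [4] has shown that a similar parametric shortest-path tree can change $\Omega(n^2)$ times.
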